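# The faces of Dempster's random convex polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempster–Shafer inference for a Categorical distribution is expressed through a random convex polytope. We ask what its faces are, and how many there are. Each possible face is indexed by an oriented forest on the categories, and we show that it is present with a probability given by a product formula. When present, it is again one of Dempster's polytopes, for a data set in which categories have been merged and each merger adds one observation. With $N$ observations in $K$ non-empty categories, the expected number of faces of codimension $m$ is
$$\binom{K-1}{m}\prod_{i=0}^{m-1}\frac{2N+K+i}{N+1+i},$$
however the observations are divided among the categories. We extend the formula to empty categories. We also show that a typical draw has exponentially many vertices, although for fixed equal counts it has exponentially fewer than the mean.

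## 1 Introduction

Suppose that $N$ independent observations fall into $K$ categories, with counts $N_1,\ldots,N_K$. In the approach of Dempster (1966), the resulting knowledge about the cell probabilities is a random convex polytope in the simplex. For $K=2$ this is the interval between two consecutive uniform order statistics. In general it is cut out by $K(K-1)$ random inequalities, conditioned to be compatible, and its shape is far from evident. It can be a simplex, or it can have as many as $\binom{2K-2}{K-1}$ vertices. The latter is the maximum for polytopes of this form, which are known as polytropes (Develin and Sturmfels, 2004; Joswig and Kulas, 2010).

Dempster (1972) found the probability that the polytope contains a given point, its expected volume, and the Dirichlet laws of the vertices that are extreme in one coordinate. He also gave an algorithm for computing the law of any extremal vertex. Jacob, Gong, Edlefsen and Dempster (2021) made the whole polytope accessible to simulation, by reading the inequalities as weighted edges of a directed graph. In the discussion of that article, Hoffman, Hannig and Zhang (2021) reported that converting the output into polytopes took far longer than running the sampler, and attributed this to the number of vertices. To our knowledge, the face numbers have not been determined, nor have the laws of the proper faces of positive dimension.

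This article gives the law of every face and the expected number of faces of every dimension, for all counts. The reason that exact answers exist is that Dempster's class is closed under taking faces. For example, the inequality that bounds $\theta_\ell/\theta_k$ defines a facet with probability $(N_k+N_\ell+1)/(N+1)$. That facet is Dempster's polytope for the data in which $k$ and $\ell$ are replaced by one category with count $N_k+N_\ell+1$.

The case of vertices is the closest to Dempster (1972), and no priority is claimed for the Dirichlet law of an individual vertex. A closure property plays a comparable part for beta polytopes, one of the few other models with exact expected face numbers (Kabluchko, Thäle and Zaporozhets, 2020). Our summation over forests, one edge at a time, follows Pitman (1999).

Section 2 defines the polytopes and indexes their faces. Section 3 proves the two main results. Section 4 treats empty categories and typical draws. Section 5 applies the results to the storage of the polytopes and to random assignment, and Section 6 lists what remains open.

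## 2 Dempster's polytopes

We write $[K]=\{1,\ldots,K\}$, and $\Delta$ for the simplex of probability vectors on $[K]$. The rising factorial is $(a)_m=a(a+1)\cdots(a+m-1)$, with $(a)_0=1$. Gamma variables have unit scale. Faces are non-empty, and a polytope is its own face of codimension zero. All counts are positive except in Section 4.1.

### 2.1 Feasible sets

We use the description in Jacob et al. (2021, Section 3.2). Attach to each observation $n$ an independent uniform point $u_n\in\Delta$, and let $\mathcal I_k$ be the set of observations in category $k$. Define
$$\eta_{k\to\ell}=\min_{n\in\mathcal I_k}\frac{u_{n,\ell}}{u_{n,k}},\qquad
\mathcal F=\{\theta\in\Delta:\ \theta_\ell\le\eta_{k\to\ell}\,\theta_k\ \text{ for all }k\ne\ell\}.\tag{2.1}$$
Dempster's polytope is $\mathcal F$ conditioned on $\mathcal F\neq\emptyset$. Every point of $\mathcal F$ has positive coordinates. The following elementary representation is convenient.

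**Lemma 2.1.** *Before conditioning, $(\eta_{k\to\ell})_{k\neq\ell}$ has the law of $(E_{k\ell}/G_k)_{k\ne\ell}$, where $E_{k\ell}\sim\mathrm{Exponential}(1)$ and $G_k\sim\mathrm{Gamma}(N_k)$ are all independent.*

*Proof.* Both arrays have independent rows. Write each $u_n$ as a normalized vector of independent Exponential variables. For $t_\ell\geq 0$ this gives
$$\mathbb P(\eta_{k\to\ell}>t_\ell\ \ \forall \ell\ne k)=\Big(1+\sum_{\ell\neq k} t_\ell\Big)^{-N_k}=\mathbb E\, e^{-G_k\sum_{\ell\neq k} t_\ell},$$
which is also the joint survival function of $(E_{k\ell}/G_k)_{\ell\neq k}$. ∎

From now on we take $\eta_{k\to\ell}=E_{k\ell}/G_k$ as the definition. The counts may then be any positive real numbers, with sum $N$. This freedom is used in Section 4.2 to prove a statement about integer counts.

We write $\mathbb P$ for the unconditioned law and $Z(N_1,\ldots,N_K)=\mathbb P(\mathcal F\ne\emptyset)$. The conditioned law is $\nu$, and $\mathcal D(N_1,\ldots,N_K)$ is the law of $\mathcal F$ under $\nu$. For $K=1$ the polytope is a point and $Z=1$.

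### 2.2 Faces and forests

The edge $k\to\ell$ is *tight* at $\theta$ if $\theta_\ell=\eta_{k\to\ell}\theta_k$. A *forest* is a set of directed edges on $[K]$ that has no cycle when orientations are ignored. Two opposite edges count as a cycle, and isolated categories count as components. For a forest $\Phi$, set
$$\mathcal F_\Phi=\{\theta\in\mathcal F:\ \text{every edge of }\Phi\text{ is tight at }\theta\}.$$

**Lemma 2.2.** *Almost surely, the tight edges at each point of $\mathcal F$ form a forest. The map $\Phi\mapsto\mathcal F_\Phi$ is a bijection from the forests with $\mathcal F_\Phi\ne\emptyset$ to the faces of $\mathcal F$, and these faces have dimension $K-1-|\Phi|$.*

*Proof.* A cycle of tight edges would make a signed sum of distinct variables $\log\eta_{k\to\ell}$ vanish. This has probability zero, since these variables have a joint density.

Let $\Psi$ be the tight forest at $\theta\in\mathcal F$. Its equations leave one free scale per component, so they are linearly independent. They are also independent of the normalization, because $\theta$ solves them and has non-zero sum. We can therefore perturb $\theta$ within $\mathcal F$ so that the tight set becomes any prescribed $\Phi\subset\Psi$. Thus $\mathcal F_\Phi$ has the stated dimension and determines $\Phi$. Finally, every face of a polytope is obtained by turning some of its defining inequalities into equalities. ∎

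We write $f^{(m)}$ for the number of faces of codimension $m$, and $V=f^{(K-1)}$ for the number of vertices.

## 3 Distribution of the faces

### 3.1 Strategy

Fix a forest $\Phi$. Its tight edges determine the relative probabilities within each component, so that only the total masses of the components remain free. The inequalities between different components then take the form (2.1) again. The point to check is that, once the inequalities *within* a component are imposed, the variable playing the part of $G_k$ is still Gamma distributed.

Let $d_k^+$ and $d_k^-$ be the numbers of edges of $\Phi$ leaving and entering $k$. To a component $A$ we assign the count
$$M_A=\sum_{k\in A}N_k+|A|-1=\sum_{k\in A}(N_k+d_k^+)=\sum_{k\in A}(N_k+d_k^-).\tag{3.1}$$

### 3.2 A single tree

Let $T$ be an oriented tree on $A\subset[K]$, and let $\phi$ be the unique probability vector on $A$ at which all its edges are tight. Define
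$$B_T=\{\phi_\ell\le\eta_{k\to\ell}\phi_k\ \text{ for all distinct }k,\ell\in A\},\qquad H=\sum_{k\in A}\frac{G_k}{\phi_k}.$$

**Lemma 3.1.** *We have*
$$\mathbb P(B_T)=\frac1{\Gamma(M_A)}\prod_{k\in A}\frac{\Gamma(N_k+d_k^+)\,\Gamma(N_k+d_k^-)}{\Gamma(N_k)}.\tag{3.2}$$
*Given $B_T$, the variables $\phi\sim\mathrm{Dirichlet}((N_k+d_k^-)_{k\in A})$ and $H\sim\mathrm{Gamma}(M_A)$ are independent.*

*Proof.* The case $|A|=1$ is immediate. Otherwise condition on $(G_k)$. The variables $\log\eta_{k\to\ell}$ are then independent, with densities $w\mapsto G_ke^w\exp(-G_ke^w)$.

Fix $r\in A$. The linear map from $(\log(\phi_\ell/\phi_r))_{\ell\ne r}$ to $(\log(\phi_\ell/\phi_k))_{(k\to\ell)\in T}$ has determinant $\pm1$, as one sees by ordering the nodes by their distance from $r$. Lebesgue measure in the first set of coordinates is $d\phi/\prod_{k\in A}\phi_k$, where $d\phi$ is Lebesgue measure on $|A|-1$ coordinates of $\phi$.

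Each edge $k\to\ell$ of $T$ contributes the density $(G_k\phi_\ell/\phi_k)\exp(-G_k\phi_\ell/\phi_k)$. Every other ordered pair in $A$ satisfies its inequality with probability $\exp(-G_k\phi_\ell/\phi_k)$. Multiply these factors by the Gamma densities, and use $1+\sum_{\ell\ne k}\phi_\ell/\phi_k=1/\phi_k$. The law of $(G,\phi)$, restricted to $B_T$, is
$$\prod_{(k\to\ell)\in T}\frac{G_k\phi_\ell}{\phi_k}\ \prod_{k\in A}\frac{G_k^{N_k-1}e^{-G_k/\phi_k}}{\Gamma(N_k)\,\phi_k}\ dG\,d\phi .$$
In the variables $g_k=G_k/\phi_k$ this becomes
$$\prod_{k\in A}\frac{g_k^{N_k+d_k^+-1}e^{-g_k}}{\Gamma(N_k)}\,dg\ \times\ \prod_{k\in A}\phi_k^{N_k+d_k^--1}\,d\phi.\tag{3.3}$$
The total mass of (3.3) is (3.2). After normalization, $\phi$ has the stated law, and the $g_k$ are independent $\mathrm{Gamma}(N_k+d_k^+)$ variables, independent of $\phi$. Their sum $H$ is $\mathrm{Gamma}(M_A)$ by (3.1). ∎

Summing over suitable trees gives the normalizing constant. For integer counts its value is equivalent to equation (2.1) of Dempster (1972). We use Prüfer's bijection between unoriented trees on $[K]$ and words in $[K]^{K-2}$, under which a node of degree $j$ occurs $j-1$ times.

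**Lemma 3.2.** *For all positive counts,*
$$Z(N_1,\ldots,N_K)=\frac{\prod_k\Gamma(N_k+1)}{\Gamma(N+1)}.\tag{3.4}$$
*For $K\geq2$ and $r\in[K]$, there is $\nu$-almost surely exactly one spanning tree $T_r$ directed towards $r$ with $\mathcal F_{T_r}\ne\emptyset$. Its Prüfer word has the law of $K-2$ conditionally independent draws from $P\sim\mathrm{Dirichlet}(\alpha)$, where $\alpha_k=N_k+\mathbf 1(k=r)$.*

*Proof.* Suppose that $\mathcal F\neq\emptyset$, and let $\theta$ maximize $\theta_r$ over $\mathcal F$. Let $R$ be the set of nodes from which $r$ can be reached along tight edges, including $r$. No tight edge leads from $R^c$ to $R$. If $R^c$ were non-empty, we could shrink its coordinates by a common factor close to one and renormalize, which would increase $\theta_r$ within $\mathcal F$. Hence some spanning tree directed towards $r$ is tight at $\theta$.

Conversely, suppose that such a tree is tight at some $\theta\in\mathcal F$. Multiplying inequalities along its paths gives $\theta'_r/\theta'_k\le\theta_r/\theta_k$ for all $k$ and all $\theta'\in\mathcal F$. This determines $\theta$, and the tree is then unique by Lemma 2.2.

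It follows that $Z=\sum_T\mathbb P(B_T)$, where $T$ ranges over spanning trees directed towards $r$. The letter $k$ occurs $n_k=d_k^--\mathbf 1(k=r)$ times in the word of $T$, so (3.2) reads
$$\mathbb P(B_T)=\frac{\prod_k\Gamma(N_k+1)}{\Gamma(N+1)}\cdot\frac{\prod_k(\alpha_k)_{n_k}}{(N+1)_{K-2}}.$$
The second factor equals $\mathbb E\prod_kP_k^{n_k}$, which sums to one over all words. This proves (3.4) and identifies the law of the word. ∎

### 3.3 Merging categories

We can now describe an arbitrary face. A probability vector on a subset of $[K]$ is extended by zeros.

**Theorem 3.3.** *Let $\Phi$ be a forest with $m$ edges and components $A_1,\ldots,A_c$, where $c=K-m$, and put $M_j=M_{A_j}$. Then*
$$p(\Phi):=\nu(\mathcal F_\Phi\ne\emptyset)=\frac{M_1\cdots M_c}{(N+1)_m}\prod_{k=1}^K\frac{(N_k)_{d_k^+}\,(N_k)_{d_k^-}}{N_k}.\tag{3.5}$$
*Given $\mathcal F_\Phi\neq\emptyset$, the face is*
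$$\mathcal F_\Phi=\{s_1\phi^1+\cdots+s_c\phi^c:\ s\in\mathcal F'\},$$
*where $\phi^j\sim\mathrm{Dirichlet}((N_k+d_k^-)_{k\in A_j})$ for $j\in[c]$ and $\mathcal F'\sim\mathcal D(M_1,\ldots,M_c)$ are all independent.*

*Proof.* We work under $\mathbb P$. Apply Lemma 3.1 to each component, obtaining $B_j$, $\phi^j$ and $H_j$. These depend only on the $G_k$ and $E_{k\ell}$ with $k,\ell\in A_j$, which we call internal variables. They are therefore independent across components.

The points of $\Delta$ at which $\Phi$ is tight are the points $\sum_js_j\phi^j$, with $s$ a probability vector. Such a point lies in $\mathcal F$ if and only if all the events $B_j$ occur and $s_j\le\eta'_{i\to j}s_i$ for all $i\neq j$, where
$$\eta'_{i\to j}=\min_{k\in A_i,\ \ell\in A_j}\frac{E_{k\ell}\,\phi^i_k}{G_k\,\phi^j_\ell}.$$
Let $\mathcal F'$ be the set of $s$ satisfying these last inequalities. Given the internal variables, the $\eta'_{i\to j}$ are independent Exponential variables, with rates
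$$\sum_{k\in A_i}\sum_{\ell\in A_j}\frac{G_k\phi^j_\ell}{\phi^i_k}=H_i.$$
Thus $\eta'_{i\to j}=E'_{ij}/H_i$, where the $E'_{ij}$ are independent standard Exponential variables, independent of the internal variables.

Given $\bigcap_jB_j$, the $H_j$ are independent $\mathrm{Gamma}(M_j)$ variables, independent of $(\phi^j)$. So $\mathcal F'$ is the unconditioned set (2.1) for the counts $M_1,\ldots,M_c$, and it is independent of $(\phi^j)$. Conditioning further on $\mathcal F'\ne\emptyset$ gives the law of the face. We also obtain
$$p(\Phi)=\frac{Z(M_1,\ldots,M_c)}{Z(N_1,\ldots,N_K)}\prod_{j=1}^c\mathbb P(B_j).$$
Substituting (3.2) and (3.4), with $\sum_jM_j=N+m$, gives (3.5). ∎

For a single edge, the theorem gives
$$\nu(k\to\ell\text{ defines a facet})=\frac{N_k+N_\ell+1}{N+1}.\tag{3.6}$$
When $K=2$ this equals one, and we recover the Beta laws of the two endpoints of Dempster's interval.

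### 3.4 Expected face numbers

The probabilities (3.6) depend on the individual counts, but their sum depends only on $N$ and $K$. By Theorem 3.3 the same is true within each face, and this determines all the expected face numbers.

**Theorem 3.4.** *For all positive counts and $0\le m\le K-1$,*
$$\mathbb E_\nu f^{(m)}=\binom{K-1}{m}\frac{(2N+K)_m}{(N+1)_m}.\tag{3.7}$$
*In particular,*
$$\mathbb E_\nu V=\binom{2N+2K-2}{K-1}\Big/\binom{N+K-1}{K-1}.$$

*Proof.* By Lemma 2.2, $\mathbb E_\nu f^{(m)}=\sum_{|\Phi|=m}p(\Phi)$. Take a forest with $m<K-1$ edges, and add an edge from $k\in A_i$ to $\ell\in A_j$, where $i\neq j$. By (3.5), this multiplies $p$ by
$$\frac{N_k+d_k^+}{M_i}\cdot\frac{N_\ell+d_\ell^-}{M_j}\cdot\frac{M_i+M_j+1}{N+m+1}.$$
By (3.1), the first two factors sum to one over $k\in A_i$ and $\ell\in A_j$. The sum over all edges that can be added is therefore
$$\sum_{i\ne j}\frac{M_i+M_j+1}{N+m+1}=\frac{(c-1)(2N+2m+c)}{N+m+1}.\tag{3.8}$$
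Each forest with $m+1$ edges is obtained in $m+1$ ways. Since $c=K-m$,
$$(m+1)\,\mathbb E_\nu f^{(m+1)}=\frac{(K-1-m)(2N+K+m)}{N+m+1}\,\mathbb E_\nu f^{(m)}.$$
The result follows from $f^{(0)}=1$. ∎

The ratio in (3.7) is a product of the factors
$$\frac{2N+K+i}{N+1+i}=2+\frac{K-2-i}{N+1+i},\qquad 0\le i<m.\tag{3.9}$$
The expected face numbers are thus at least those of a cube of dimension $K-1$, and they decrease to those of the cube as $N\to\infty$. The limit agrees with the classical mean values for the typical cell of a hyperplane tessellation (Schneider and Weil, 2008, Section 10.3).

At the other end, substituting $N=1$ in (3.7) gives the face numbers of the associahedron. Substituting $N=0$ gives those of the cyclohedron (Simion, 2003), which has the maximal number $\binom{2K-2}{K-1}$ of vertices. The three cases belong to one family of Jacobi polynomials, since (3.7) can be written as
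$$\sum_m\mathbb E_\nu f^{(m)}\,t^m={}_2F_1(1-K,\,2N+K;\,N+1;\,-t)=\frac{P_{K-1}^{(N,N)}(1+2t)}{P_{K-1}^{(N,N)}(1)}.$$

If $K\to\infty$ with $N/K\to a\in(0,\infty)$, a Riemann sum gives
$$\frac1K\log\mathbb E_\nu V\to\rho(a)=\int_0^1\log\frac{2a+1+t}{a+t}\,dt,\qquad \rho'(a)=\log\frac{4a(a+1)}{(2a+1)^2}<0.\tag{3.10}$$
The growth constant $e^{\rho(a)}$ is $64/27$ for one observation per category, and it tends to $2$ as $a\to\infty$.

## 4 Empty categories and typical draws

### 4.1 Empty categories

Suppose that there are $L$ empty categories in addition to the $K\ge1$ non-empty ones. The polytope now lies in the simplex on $[K+L]$, and the inequalities in (2.1) are imposed only for $k\in[K]$. Coordinates of empty categories may vanish, which creates further faces. The expected face numbers still do not involve the individual counts.

**Proposition 4.1.** *With $L$ empty categories,*
$$\mathbb E_\nu f^{(m)}=\sum_{a+b+z=m}\frac{L!}{b!\,z!\,(L-b-z)!}\binom{K-1}{a}\frac{(N+K)_b\,(2N+K+b)_a}{(N+1)_{a+b}},$$
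*where the sum is over non-negative integers with $a\le K-1$ and $b+z\le L$.*

*Proof.* Setting the coordinate of an empty category to zero and renormalizing preserves membership in $\mathcal F$. In particular, $Z$ is still given by (3.4).

The argument of Lemma 2.2 now indexes faces by pairs $(S,\Phi)$. Here $S$ is a set of empty categories whose coordinates vanish, and $\Phi$ is a forest on the other categories, all of whose edges start in $[K]$. The codimension is $|S|+|\Phi|$. Let $J$ be the set of empty categories touched by $\Phi$. Whether the face is present is unaffected by setting all the other empty coordinates to zero, so we may work on $[K]\cup J$.

The proofs of Lemma 3.1 and Theorem 3.3 apply there, with $N_\ell=0$ and $G_\ell=0$ for $\ell\in J$. In (3.3), such an $\ell$ has no variable $g_\ell$ and contributes only $\phi_\ell^{d_\ell^--1}$. Hence (3.5) holds with an additional factor $(d_\ell^--1)!$ for each $\ell\in J$.

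For a fixed $J$ of size $b$, let $q(a,b)$ be the sum of $p(\Phi)$ over these forests with $a+b$ edges. They have $K-a$ components. Removing an edge either detaches a leaf belonging to $J$, or splits a component while leaving all of $J$ touched.

Consider the reverse operations on a forest with $m'$ edges and $c$ components. Joining two components multiplies $p$ by the total factor (3.8), with $m'$ in place of $m$. Attaching a given new empty category multiplies it by the total factor
$$\sum_{j}\sum_{k\in A_j\cap[K]}\frac{N_k+d_k^+}{M_j}\cdot\frac{M_j+1}{N+m'+1}=\frac{N+m'+c}{N+m'+1}.$$
Write $X=2N+K$, and take $q=0$ at negative arguments. Then $q(0,0)=1$ and
$$(a+b)(N+a+b)\,q(a,b)=(K-a)(X+a+2b-1)\,q(a-1,b)+b(N+K+b-1)\,q(a,b-1).$$
The solution is
$$q(a,b)=\binom{K-1}{a}\frac{(N+K)_b\,(X+b)_a}{(N+1)_{a+b}}.$$
For $a=0$ this is immediate. For $a\ge1$, cancelling common factors reduces the recursion to the identity
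$$(a+b)(X+a+b-1)=a(X+a+2b-1)+b(X+b-1).$$
It remains to choose disjoint sets $J$ and $S$ of sizes $b$ and $z$. ∎

The formulas can be checked independently for three categories. Dempster (1972) showed that $N$ points partition the triangle into one polygon for each vector of counts, by means of three segments issuing from each point. This partition has $N$ triple points, $\binom N2$ crossings, $3N$ points on the sides and three corners. Its polygons therefore have
$$3N+4\binom N2+6N+3=2N^2+7N+3$$
vertices in total. Summing our expectations over the count vectors with zero, one and two empty categories gives the same number:
$$\binom{N-1}{2}\Big(4+\frac2{N+1}\Big)+3(N-1)\Big(4+\frac1{N+1}\Big)+3\cdot4=2N^2+7N+3.$$

### 4.2 Vertices of a typical draw

We return to positive counts. An exponentially large mean could be due to rare draws alone. The next result shows that most draws have exponentially many vertices, and that the mean can nevertheless overstate their number by an exponential factor.

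**Theorem 4.2.**

1. *For $K\ge3$ and all positive counts, $\nu\big(V\ge2^{(K-3)/9}\big)\ge1-e^{-K/500}$.*
2. *Fix $n\geq1$ and let all counts equal $n$. There is $\delta>0$ such that $\nu\big(V>e^{-\delta K}\,\mathbb E_\nu V\big)\le e^{-\delta K}$ for all large $K$.*

*Proof of 1.* Take the tree $T_r$ of Lemma 3.2. Its leaves are the letters missing from its Prüfer word. Given $P$, their expected number is, by convexity,
$$\sum_k(1-P_k)^{K-2}\ge K(1-1/K)^{K-2}\ge K/e.$$
Changing one of the $K-2$ conditionally independent letters changes the number of missing letters by at most one. By the bounded differences inequality (McDiarmid, 1989), a downward deviation of size $t$ has conditional probability at most $e^{-2t^2/(K-2)}$. Since $2(1/e-1/3)^2>1/500$, the set $\Lambda$ of leaves other than $r$ satisfies $|\Lambda|\ge K/3-1$ with probability at least $1-e^{-K/500}$.

We now show that $V\ge2^{|\Lambda|/3}$. Let $\theta$ be the vertex associated with $T_r$, and define the slacks $\sigma_{k\ell}=\log(\eta_{k\to\ell}\theta_k/\theta_\ell)\ge0$. No tight edge enters a node $\ell\in\Lambda$, so $t_\ell=\min_{k\ne\ell}\sigma_{k\ell}$ is positive. Let $\pi(\ell)$ attain this minimum.

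Form a graph on $\Lambda$ by joining $\ell$ to $\pi(\ell)$ whenever $\pi(\ell)\in\Lambda$. Each of its subgraphs has no more edges than nodes, and so has a node of degree at most two. The graph is therefore 3-colourable. Its largest colour class $I$ has $|I|\ge|\Lambda|/3$, and $\pi(\ell)\notin I$ for all $\ell\in I$.

Choose $z_\ell\in\{0,t_\ell\}$ for each $\ell\in I$, put $z_\ell=0$ elsewhere, and let $\theta^z\in\Delta$ be proportional to $(\theta_\ell e^{z_\ell})_\ell$. Then $z_\ell-z_k\le z_\ell\le\sigma_{k\ell}$ for all $k\neq\ell$, so $\theta^z\in\mathcal F$.

The tree obtained by deleting $I$ from $T_r$ is tight at $\theta^z$. Each $\ell\in I$ is joined to it by a tight edge: its edge in $T_r$ if $z_\ell=0$, and $\pi(\ell)\to\ell$ otherwise. So $\theta^z$ is a vertex. These $2^{|I|}$ vertices are distinct because $z_r=0$. ∎

*Proof of 2.* We compare with fractional counts. Write $\nu_a$ and $\mathbb E_a$ when all counts equal $a>0$, and let $\Pi=\prod_kG_k$. Let $\mu$ be the product of $\prod_ke^{-G_k}dG_k/G_k$ and the law of $(E_{k\ell})$, restricted to $\{\mathcal F\ne\emptyset\}$. By (3.4),
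$$d\nu_a=\frac{\Pi^a\,d\mu}{W(a)},\qquad W(a)=\frac{\Gamma(a)^K\,\Gamma(a+1)^K}{\Gamma(Ka+1)}.\tag{4.1}$$
As a function of $(G,E)$, the number $V$ does not depend on $a$. For $0<s<n$, the Cauchy–Schwarz inequality under $\mu$ gives
$$\big(\mathbb E_n\sqrt V\big)^2\le\mathbb E_{n+s}V\cdot\frac{W(n+s)\,W(n-s)}{W(n)^2}.$$

Put $h(a)=\log\Gamma(a)+\log\Gamma(a+1)$ and $\kappa(s)=h(n+s)+h(n-s)-2h(n)$. Since $a\mapsto\Gamma(Ka+1)$ is log-convex, the last ratio is at most $e^{K\kappa(s)}$. Now $\kappa(s)=O(s^2)$, whereas $\rho'(n)<0$. We can thus fix a small $s$ such that
$$\rho(n+s)+\kappa(s)=\rho(n)-4\delta\quad\text{with }\delta>0.$$
By (3.10), $(\mathbb E_n\sqrt V)^2\le e^{-3\delta K}\,\mathbb E_nV$ for large $K$. Markov's inequality applied to $\sqrt V$ completes the proof. ∎

## 5 Applications

### 5.1 Storing feasible sets

A sampled polytope can be stored through its inequalities or through its vertices. For positive integer counts we have $N\ge K$, so (3.7) and (3.9) give
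$$2(K-1)\le\mathbb E_\nu f^{(1)}<3(K-1),\qquad \mathbb E_\nu V\ge2^{K-1}.$$
On average, fewer than three inequalities per category are needed. By contrast, Theorem 4.2 shows that any method that lists the vertices takes time exponential in $K$ on all but an exponentially small fraction of draws, whatever the counts. This is the obstacle observed by Hoffman et al. (2021). With $500$ observations in $50$ non-empty categories, about $103$ of the $2450$ inequalities define facets on average, while the mean number of vertices exceeds $5\times10^{14}$.

The formulas also provide exact targets against which a sampler can be tested. For the $2\times2$ table with counts $(16,5,14,18)$ analyzed by Jacob et al. (2021), the expected numbers of facets, edges and vertices are $55/9$, $37/3$ and $74/9$. The same values hold for every table with total $53$ and no empty cell.

### 5.2 Random assignment

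Let $K$ buyers have independent standard Gumbel valuations $X_{k\ell}=-\log w_{k\ell}$ for $K$ items, so that the $w_{k\ell}$ are Exponential. Let $S_K=\max_\tau\sum_kX_{k,\tau(k)}$, where $\tau$ ranges over permutations. A price vector $y$, taken modulo constants, clears the market if each buyer's item in the optimal assignment maximizes $X_{k\ell}-y_\ell$.

Set $G_k=w_{kk}$ and $E_{k\ell}=w_{k\ell}$. The identity assignment is optimal exactly when the product of the $\eta_{k\to\ell}$ along every directed cycle is at least one. By Proposition 3.1 of Jacob et al. (2021), this is equivalent to $\mathcal F\ne\emptyset$. Since the buyers are exchangeable, relabelling them by their optimal items produces the law $\nu_1$ of (4.1).

The map $\theta\propto e^{-y}$ identifies the market-clearing prices with $\mathcal F$ and preserves tight constraints. By Theorem 3.4, the polytope of these prices has on average
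$$\frac{3K(K-1)}{K+1}\ \text{ facets}\qquad\text{and}\qquad\binom{4K-2}{K-1}\Big/\binom{2K-1}{K-1}\ \text{ vertices}.$$

After the relabelling we also have $e^{-S_K}=\Pi$. As a by-product, (4.1) gives the exact law of the optimal value:
$$\mathbb E\,e^{-sS_K}=\frac{W(1+s)}{W(1)}=\frac{K!\ \Gamma(1+s)^K\,\Gamma(2+s)^K}{\Gamma(K(1+s)+1)},\qquad s>-1.$$
Lifshits and Tadevosian (2022) obtained the first-order behaviour $\mathbb ES_K\sim K\log K$ for this model. For minimum assignments with Exponential costs, the finite-size law has been characterized by Wästlund (2026).

## 6 Discussion

The results rest on the factorization (3.3). Imposing a tree of equalities leaves a Gamma variable independent of the proportions within the tree, and the tree then behaves as one category. This gives the law of each face separately, which is enough for the expectation of any sum over faces.

It does not give the joint law of faces that do not meet. In particular, we have not obtained the variances of the face numbers or the distribution of the combinatorial type. For fixed equal counts, Theorem 4.2 places $K^{-1}\log V$, with high probability, between a positive constant and a constant strictly below $\rho(n)$. We have not proved that it converges, and its limit, if there is one, remains to be found.
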